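# A Short Convergence Proof for Analytic Extended Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the convergence theorem of Mauroy and Mezić for analytic EDMD. The known proof combines two matrix perturbation theorems with an induction through the recursion that produces the Taylor coefficients of the eigenfunctions. We instead pass to the limit in the linear equation solved by that recursion. The eigenvalues are then handled by one determinant, and all Taylor coefficients at once by the uniqueness of a limit point. The argument is self-contained and also applies in infinite dimension. For a Hilbert–Schmidt Koopman operator, it shows that the number of samples and the polynomial degree may grow at arbitrary relative rates.

**Key words.** Koopman operator, dynamic mode decomposition, reproducing kernel Hilbert space, Taylor approximation

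**MSC codes.** 37M10, 41A58, 46E22, 47A58

## 1. Introduction

Composition with an analytic map that fixes the origin never lowers the order of vanishing of a function. This fact has long been used in the spectral theory of the Koopman (or composition) operator. It makes the operator block-triangular in a basis of monomials, and the eigenvalues of the diagonal blocks are products of the Jacobian eigenvalues (see e.g. [7]).

Extended dynamic mode decomposition (EDMD) [11] does not respect this structure, and its general spectral convergence theory is limited to subsequences and weak limits [6]. Two more recent methods are designed around it. JetEDMD [4, 5] truncates a larger EDMD matrix. Analytic EDMD, due to Mauroy and Mezić [8], estimates Taylor coefficients in a reproducing kernel Hilbert space (RKHS). The main theorem of [8] (Proposition 6.4 there) asserts that sampling on any set of positive measure recovers the eigenvalues, the Taylor coefficients of the principal eigenfunctions, and the eigenfunctions themselves in the RKHS norm.

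To our knowledge, the proof in [8] is the only one available. It first shows that the matrix entries converge. It then invokes the continuity of eigenvalues and the continuity of simple eigenvectors, and compares an exact recursion with a computed one by induction on the degree. We keep the first step, which [8] credits in part to I. Ishikawa, and simplify the rest. The computed eigenfunction is an *exact* eigenvector of the block-triangular part of the computed matrix, and the limiting eigenvalue equation has only one normalized solution. Neither perturbation theorem is needed, and the second recursion and the induction disappear. The resulting proof takes about ten lines. We also prove the preliminary facts that [8] quotes from the literature.

The statement printed in [8] contains a sign misprint and omits a non-resonance condition that its proof uses. Both points are documented in Remarks 3.2 and 4.2.

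Section 2 treats the approximation of inner products, and Section 3 writes the method as an eigenvalue equation. The convergence theorem is proved in Section 4, together with two by-products. Section 5 concludes.

## 2. Data-driven inner products

This section collects the facts we need about the function space. They are known, and short proofs are included for completeness.

As in [8], let $\mathcal H$ be an RKHS on a compact set $X\subset\mathbb R^n$, with a continuous real kernel $k$ and an orthonormal basis of weighted monomials $e_\alpha(\mathbf x)=\beta_\alpha\mathbf x^\alpha$, $\alpha\in\mathbb N^n$. We allow complex coefficients and write $k_{\mathbf x}=k(\mathbf x,\cdot)$. Every $f\in\mathcal H$ is continuous, since $k$ is. Its expansion $\sum_\alpha\langle f,e_\alpha\rangle e_\alpha(\mathbf x)$ converges absolutely on $X$, since $\sum_\alpha e_\alpha(\mathbf x)^2=k(\mathbf x,\mathbf x)$. We identify $f$ with this power series.

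The sampling assumption is that of [8].

**(S)** The points $\mathbf x_1,\mathbf x_2,\dots$ are drawn independently from a distribution without atoms, whose support $\bar X\subseteq X$ has positive Lebesgue measure.

We start with the identity theorem, proved by the classical Fubini argument (see [9] for references and another proof).

**Lemma 2.1.** *If a power series converges absolutely to $0$ at every point of a set $Z\subset\mathbb R^n$ of positive measure, then all its coefficients vanish.*

*Proof.* For $n=1$, the set $Z$ is uncountable, whereas a nonzero series has only isolated zeros in the interior of its interval of convergence. For $n>1$, write the series as $\sum_m f_m(\mathbf x')x_n^m$. By Fubini's theorem, the slice $\{t:(\mathbf x',t)\in Z\}$ has positive measure for all $\mathbf x'$ in a set of positive measure. At such a point $\mathbf x'$, every $f_m$ converges absolutely (take $t\neq0$ in the slice) and vanishes (by the case $n=1$). Induction on $n$ gives $f_m=0$ for all $m$. ∎

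Let $\mathbf G=(k(\mathbf x_i,\mathbf x_l))_{i,l\le M}$, and let $\Pi$ be the orthogonal projection onto the span of $k_{\mathbf x_1},\dots,k_{\mathbf x_M}$. For $f\in\mathcal H$, put $\mathbf f=(f(\mathbf x_1),\dots,f(\mathbf x_M))^T$. The next proof follows [8, Remark 2.1 and Proposition 6.1]; see also [3] and [10, Chapter 3].

**Proposition 2.2.** *Under (S), almost surely, $\mathbf G$ is invertible for every $M$ and, for all $f,g\in\mathcal H$,*

$$
\mathbf g^*\mathbf G^{-1}\mathbf f=\langle \Pi f,g\rangle,\qquad \lim_{M\to\infty}\|\Pi f-f\|=0. \tag{2.1}
$$

*Proof.* Almost surely, the points are distinct and visit every member of a countable base of nonempty open subsets of $\bar X$, so they are dense in $\bar X$. Polynomials take arbitrary values at finitely many distinct points. Hence the $k_{\mathbf x_i}$ are linearly independent and $\mathbf G$ is invertible.

The function $\sum_i(\mathbf G^{-1}\mathbf f)_ik_{\mathbf x_i}$ agrees with $f$ at $\mathbf x_1,\dots,\mathbf x_M$, so it equals $\Pi f$. Pairing it with $g$ gives the identity. Finally, a function orthogonal to all the $k_{\mathbf x_i}$ vanishes on $\bar X$ by continuity, and is zero by Lemma 2.1. The ranges of $\Pi$ therefore increase to a dense subspace, which gives the limit. ∎

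## 3. Analytic EDMD as an eigenvalue equation

We now describe the method. Let $\varphi:X\to X$ be an analytic map with an equilibrium at the origin, so that its power series is $\varphi(\mathbf x)=\mathbf J\mathbf x+\cdots$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathbf J$, with multiplicity, and write $\mu^\alpha=\mu_1^{\alpha_1}\cdots\mu_n^{\alpha_n}$.

The Koopman operator is $Kf=f\circ\varphi$. In [8], the space $\mathcal H$ is assumed to be invariant under $K$. We only need $Ke_\alpha\in\mathcal H$ for all $\alpha$. By Lemma 2.1, the series of $Ke_\alpha$ is obtained by multiplying out $\beta_\alpha\varphi^\alpha$.

### 3.1. Exact and computed matrices

Fix a maximal degree $d$, and let $P$ denote the truncation of power series at degree $d$. A polynomial of degree at most $d$ is identified with its coefficient vector in the basis $\{e_\alpha\}$. The exact and computed Koopman matrices have the entries

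$$
\mathbf K_{\alpha\gamma}=\langle Ke_\gamma,e_\alpha\rangle,\qquad
\hat{\mathbf K}_{\alpha\gamma}=\mathbf e_\alpha^T\mathbf G^{-1}\mathbf e'_\gamma=\langle\Pi Ke_\gamma,e_\alpha\rangle,\qquad |\alpha|,|\gamma|\le d, \tag{3.1}
$$

where $\mathbf e'_\gamma=(e_\gamma(\varphi(\mathbf x_i)))_{i\le M}$. Their blocks with $|\alpha|=r$ and $|\gamma|=s$ are denoted by $\tilde{\mathbf K}_{rs}$ and $\overline{\mathbf K}_{rs}$, respectively. The structure of $\mathbf K$ is classical (see [7] and [5, Proposition 1.2]).

**Proposition 3.1.** *We have $\tilde{\mathbf K}_{rs}=0$ for $r<s$, and*

$$
\det(z\mathbf I-\tilde{\mathbf K}_{rr})=\prod_{|\alpha|=r}(z-\mu^\alpha). \tag{3.2}
$$

*Proof.* If $p$ is a homogeneous polynomial, then $p\circ\varphi$ equals $p\circ\mathbf J$ plus terms of higher degree. So $\mathbf K$ is lower block-triangular, with diagonal blocks $p\mapsto p\circ\mathbf J$. Choose complex linear coordinates $\mathbf y$ in which $\mathbf J$ is triangular, that is, $y_i\circ\mathbf J\in\mu_iy_i+\operatorname{span}(y_1,\dots,y_{i-1})$. Then $\mathbf y^\alpha\circ\mathbf J$ equals $\mu^\alpha\mathbf y^\alpha$ plus terms with lexicographically larger exponents. In this basis, each diagonal block is triangular with diagonal entries $\mu^\alpha$. ∎

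### 3.2. Eigenvalues and eigenfunctions

A *principal eigenfunction* associated with $\mu_j$ is a power series $\phi=\phi_1+\phi_2+\cdots$, with $\phi_r$ homogeneous of degree $r$, such that $\phi\circ\varphi=\mu_j\phi$ and $\phi_1\neq0$. We normalize it by $\|\phi_1\|=1$.

The equation is only required to hold for formal series. This covers eigenfunctions that are analytic near the origin. It also covers eigenfunctions in an invariant space $\mathcal H$, since $K$ is then bounded by the closed graph theorem and acts term by term. Composition does not lower degrees, so truncating the equation gives

$$
\mathbf K\,P\phi=\mu_j\,P\phi. \tag{3.3}
$$

Analytic EDMD estimates the numbers $\mu^\alpha$, $|\alpha|=r$, by the eigenvalues of $\overline{\mathbf K}_{rr}$. To estimate $\phi$, it takes an eigenvalue $\hat\mu_j$ of $\overline{\mathbf K}_{11}$ with a unit eigenvector $\mathbf v_1$, and returns the polynomial $\hat\phi$ whose homogeneous parts are $0,\mathbf v_1,\dots,\mathbf v_d$, where

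$$
\mathbf v_r=(\hat\mu_j\mathbf I-\overline{\mathbf K}_{rr})^{-1}\sum_{s=1}^{r-1}\overline{\mathbf K}_{rs}\mathbf v_s,\qquad 2\le r\le d. \tag{3.4}
$$

Let $\mathbf L$ be obtained from $\hat{\mathbf K}$ by setting the blocks above the diagonal to zero. Then (3.4) is forward substitution in

$$
\mathbf L\,\hat\phi=\hat\mu_j\,\hat\phi. \tag{3.5}
$$

**Remark 3.2 (Sign).** The block rows of (3.5) appear in [8], where they are used to derive the recursion. The resulting formula [8, (3.7)] is printed with $\overline{\mathbf K}_{rr}-\hat\mu_j\mathbf I$ in place of $\hat\mu_j\mathbf I-\overline{\mathbf K}_{rr}$. We use the sign that follows from the derivation. ◇

## 4. Convergence and error bounds

In this section, we obtain the convergence theorem by letting (3.5) tend to (3.3). We call $\mu_j$ *non-resonant* if $\mu_j\ne\mu^\alpha$ whenever $|\alpha|\ge2$. This implies $\mu_j\neq\mu_j^2$, so $\mu_j\notin\{0,1\}$.

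**Proposition 4.1** (Mauroy and Mezić [8, Proposition 6.4]). *Under (S), the following statements hold almost surely, for every $d\geq 1$.*

*(i) For each $\alpha$ with $|\alpha|=r\le d$, the distance from $\mu^\alpha$ to the spectrum of $\overline{\mathbf K}_{rr}$ tends to $0$ as $M\to\infty$.*

*(ii) Let $\mu_j$ be a simple, non-resonant eigenvalue of $\mathbf J$, with principal eigenfunction $\phi$. Let $\hat\mu_j$ be an eigenvalue of $\overline{\mathbf K}_{11}$ closest to $\mu_j$, and choose the phase of $\mathbf v_1$ so that $\langle\mathbf v_1,\phi_1\rangle\ge0$. Then (3.4) is well defined for large $M$, and $\mathbf v_r\to\phi_r$ for $1\le r\le d$. Moreover, if $\phi\in\mathcal H$, then*

$$
\lim_{d\to\infty}\ \lim_{M\to\infty}\|\hat\phi-\phi\|=0 .
$$

*Proof.* By (2.1) and (3.1), $\hat{\mathbf K}\to\mathbf K$. Since $\mathbf K$ is lower block-triangular, $\mathbf L\to\mathbf K$ as well.

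(i) By (3.2), $\det(\mu^\alpha\mathbf I-\overline{\mathbf K}_{rr})\to0$. This determinant is the product of a fixed number of factors $\mu^\alpha-\hat\mu$, with $\hat\mu\in\sigma(\overline{\mathbf K}_{rr})$. Hence the factor of least modulus tends to $0$.

(ii) By (i), $\hat\mu_j\to\mu_j$. For $2\le r\le d$, we get $\det(\hat\mu_j\mathbf I-\overline{\mathbf K}_{rr})\to\prod_{|\alpha|=r}(\mu_j-\mu^\alpha)\ne0$, so (3.4) is well defined for large $M$.

By (3.5), every limit point $w$ of the unit vectors $\hat\phi/\|\hat\phi\|$ satisfies

$$
\mathbf Kw=\mu_jw,\qquad\|w\|=1,\qquad\langle w,\phi_1\rangle\ge0 .
$$

By (3.2), $\mu_j$ is a simple eigenvalue of $\mathbf K$, so (3.3) forces $w=P\phi/\|P\phi\|$. The unit sphere is compact, and therefore $\hat\phi/\|\hat\phi\|\to P\phi/\|P\phi\|$. Dividing each side by the norm of its linear part gives $\hat\phi\to P\phi$, that is, $\mathbf v_r\to\phi_r$ for all $r\le d$.

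If $\phi\in\mathcal H$, the inner limit thus equals $\|P\phi-\phi\|$, which tends to $0$ as $d\to\infty$. ∎

**Remark 4.2 (Hypotheses).** The statement in [8] asks that all eigenvalues of $\mathbf J$ be distinct, while we only ask that $\mu_j$ be simple. Its conclusion presupposes a choice of phase and, for the norm limit, that $\phi\in\mathcal H$. Its proof inverts $\tilde{\mathbf K}_{rr}-\mu_j\mathbf I$ for all $r\ge2$, which by (3.2) is exactly non-resonance.

This last condition cannot be dropped. Take $X=[-\frac12,\frac12]^2$, the Szegő kernel (so that $e_\alpha=\mathbf x^\alpha$), and

$$
\varphi(x_1,x_2)=\left(\tfrac12x_1,\ \tfrac14(x_2+x_1^2)\right).
$$

The origin is the only equilibrium, and the eigenvalues $\frac12$ and $\frac14$ are distinct. The space $\mathcal H$ is invariant, because $\|Ke_\alpha\|\le2^{-|\alpha|}$. If an eigenfunction for $\frac14$ had a nonzero linear part, we could scale that part to be $x_2$. The coefficient $a$ of $x_1^2$ would then satisfy $\frac14+\frac a4=\frac a4$, which is impossible. So every eigenfunction for $\frac14$ has zero linear part, and lies at distance at least $1$ from $\hat\phi$. ◇

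**Remark 4.3 (Multiple or resonant eigenvalues).** With no assumption on $\mu_j$, every limit point of unit solutions of $\mathbf Lu=\hat\mu_ju$ still lies in $\ker(\mathbf K-\mu_j\mathbf I)$. Hence the distance from these solutions to the exact eigenspace tends to $0$. ◇

The error bounds of [8] play no role in the above proof, but they can be recovered in a few lines.

**Remark 4.4 (Error bounds).** For $|\gamma|=r$, put

$$
a_\gamma=\|(I-\Pi)e_\gamma\|=\sqrt{1-\mathbf e_\gamma^T\mathbf G^{-1}\mathbf e_\gamma},\qquad b_\gamma=\|Ke_\gamma\|.
$$

By (3.1) and the Cauchy–Schwarz inequality, $|\hat{\mathbf K}_{\alpha\gamma}-\mathbf K_{\alpha\gamma}|\le a_\alpha b_\gamma$. Suppose that $\overline{\mathbf K}_{rr}=\mathbf V\mathbf D\mathbf V^{-1}$ with $\mathbf D$ diagonal, and let $w$ be an eigenvector of $\tilde{\mathbf K}_{rr}$ for $\mu^\alpha$. Following Bauer and Fike [1], take $p$-norms in

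$$
(\mathbf D-\mu^\alpha\mathbf I)\mathbf V^{-1}w=\mathbf V^{-1}(\overline{\mathbf K}_{rr}-\tilde{\mathbf K}_{rr})w .
$$

Hölder's inequality then yields

$$
\operatorname{dist}\big(\mu^\alpha,\sigma(\overline{\mathbf K}_{rr})\big)\le\|\mathbf V\|_p\|\mathbf V^{-1}\|_p\,\|a\|_p\|b\|_q,\qquad \tfrac1p+\tfrac1q=1 .
$$

The cases $p=1,2,\infty$ are the three bounds of [8, Proposition 6.2]. ◇

Since the proof of Proposition 4.1 does not proceed degree by degree, the degree need not be fixed. Compactness of the operator can replace compactness of the sphere, as is standard in spectral approximation [2]. We have not found the following consequence in the literature on analytic EDMD.

**Proposition 4.5.** *In the setting of Proposition 4.1(ii), suppose that $\sum_\gamma\|Ke_\gamma\|^2<\infty$. Then $\phi\in\mathcal H$ and, almost surely, $\|\hat\phi-\phi\|\to0$ as $\min(M,d)\to\infty$.*

*Proof.* By (3.1), $\|\overline{\mathbf K}_{rr}\|^2\le\sum_{|\gamma|=r}\|Ke_\gamma\|^2$. Thus $\|\overline{\mathbf K}_{rr}\|<|\mu_j|/2$ for all $r$ beyond some $r_0$ that does not depend on $M$. Since $\hat\mu_j\to\mu_j$, and Proposition 4.1 covers $r\le r_0$, the recursion is well defined for all $d$ once $M$ is large.

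The operator $K$ is Hilbert–Schmidt, so it is compact and $PKP\to K$ in norm. Extend $\mathbf L$ by zero on the monomials of degree above $d$. Comparing entries gives

$$
\|\mathbf L-PKP\|^2\le\sum_{\gamma\in\mathbb N^n}\|(I-\Pi)Ke_\gamma\|^2 .
$$

The right-hand side does not depend on $d$, and tends to $0$ by (2.1) and dominated convergence. Hence $\mathbf L\to K$ in norm along any sequence with $\min(M,d)\to\infty$.

By (3.5), the unit vectors $u=\hat\phi/\|\hat\phi\|$ satisfy $Ku-\mu_ju\to0$ along such a sequence. They form a relatively compact set, because $K$ is compact and $\mu_j\ne0$. Any limit point $w$ satisfies $Kw=\mu_jw$, and hence $\mathbf KPw=\mu_jPw$ for every truncation degree. By simplicity, $Pw=cP\phi$, where $c=\langle w,\phi_1\rangle\ge0$ does not depend on the degree. Since $\|w\|=1$, it follows that $c>0$, $\phi\in\mathcal H$ and $w=\phi/\|\phi\|$. Thus $u\to\phi/\|\phi\|$, and normalizing the linear parts gives $\hat\phi\to\phi$. ∎

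**Example 4.6.** Let $\mathcal H$ be the Hardy space of the unit polydisk, and suppose that $|\varphi_i|\le\rho<1$ on the polydisk for all $i$. Then $\|Ke_\gamma\|\le\rho^{|\gamma|}$, so Proposition 4.5 applies. The eigenfunctions converge even if the number of monomials grows much faster than the number of samples.

## 5. Conclusion

The convergence of analytic EDMD rests on two uniqueness properties. A function in $\mathcal H$ is determined by its values at the samples, and a simple, non-resonant eigenvalue determines its normalized eigenfunction. The first property makes the computed eigenvalue equation converge, and the second makes its solution converge. The recursion is only a way of solving that equation, and its individual steps need not be tracked.

Two questions are left open. The argument gives no convergence rate in the number of samples. It would also be of interest to know whether the joint limit of Proposition 4.5 holds for every compact Koopman operator.
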